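# The Critical Learning Rate of Time-Driven Federated Learning: Analysis and Optimal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-driven synchronous federated learning (T-SFL), the server averages local models that have been trained for different numbers of iterations. For non-convex losses, we ask how different these numbers may be before the averaging itself prevents convergence. We first introduce the *spread* $\Lambda$, an explicit function of the iteration counts and aggregation weights. We then consider identical clients with exact gradients and $L$-smooth, $\ell$-weakly convex losses. For every choice of counts and weights, we prove that the largest safe learning rate is $\Theta(\min\{1/L,1/(\ell\Lambda)\})$. Below this threshold T-SFL converges, and the bound extends to time-varying counts, gradient noise and non-identical data. Above it, T-SFL has an attracting cycle of non-stationary models on a loss of four variables. The threshold treats slow and fast clients very differently. Among $N$ equally weighted clients, one straggler is harmless until it lags by order $N^2/(\eta\ell)$ iterations, where $\eta$ is the learning rate. One fast client can prevent convergence with a lead of order $(\ln N)/(\eta\ell)$. Finally, we show that under a weight limit the spread is minimized by a contiguous window of clients ordered by speed, and we give a selection algorithm based on this structure.

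## 1 Introduction

Federated learning (FL) lets a population of edge devices train one model while their data stay local [2]. These devices differ widely in computing power, so a server that demands the same number of iterations from each of them spends much of its time waiting. Time-driven synchronous FL (T-SFL), studied by Shao et al. [1], avoids the wait. The server aggregates at fixed times, and each client contributes whatever number of iterations it has completed.

Several aggregation rules address unequal iteration counts. Ref. [3] shows that unequal counts distort the objective when the data are not identically distributed, and removes the distortion by normalization. Ref. [4] reweights incomplete updates for strongly convex losses. The authors in [5] choose weights by minimizing a one-round bound for convex losses. Ref. [1] considers non-convex losses and isolates system heterogeneity by deriving its weights for identically distributed data. Its discriminative model selection (DMS) algorithm favors fast clients and randomly discards slow ones.

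These works give sufficient conditions for convergence. They leave open a more basic question:

> *Suppose that all clients have the same loss and exact gradients, so that each of them would converge on its own. For which iteration counts and weights does their average converge?*

This paper answers the question for all counts and weights, up to absolute constants in the learning rate. Its contributions are the following.

- We define the spread $\Lambda$ and prove convergence when $\eta\le 1/L$ and $\eta\ell(1+\Lambda)$ is small. The standard non-convex analysis for unequal counts [3] requires $\eta LH$ to be small, where $H$ is the largest count. Always $\Lambda\le H$, and the ratio can be arbitrarily small.
- We prove a matching converse. Whenever $\eta\ell\Lambda$ is large, T-SFL has an attracting non-stationary cycle on some smooth loss.
- We determine the structure of the weights that minimize $\Lambda$ under the weight limit of [1], and derive a window model selection (WMS) algorithm.
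- We evaluate $\Lambda$ exactly for systems with two speeds. The variance of the counts, used as the heterogeneity degree in [1], does not determine the threshold: systems with equal variance can have spreads that differ by a factor of order $N^2/\ln N$.

Section 2 gives the model and reviews related work. Section 3 determines the critical learning rate, and Section 4 optimizes the weights. Section 5 works out examples, and Section 6 concludes. The proofs of the theorems are in the appendices, and Table 1 collects the notation.

**Table 1. Main notation**

| Notation | Description |
|---|---|
| $N$, $T$ | Numbers of clients and communication intervals |
| $\tau_i^t$, $\rho_i^t$ | Iteration count and weight of client $i$ in interval $t$ |
| $H$, $\bar\tau^t$ | Upper bound on the counts, and their weighted mean |
| $\eta$, $\theta$ | Learning rate and weight limit parameter |
| $L$, $\ell$ | Smoothness and weak convexity constants of the loss $F$ |
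| $G$ | Gradient step, $G(w)=w-\eta\nabla F(w)$ |
| $A_m$, $B_m$, $\Lambda$ | Lag, lead and spread |
| $\phi$ | Moreau envelope of $F$ |

## 2 Preliminary

### 2.1 Time-Driven Synchronous Federated Learning

In interval $t$, client $i$ starts from the global model $w^t\in\mathbb R^d$ and completes $\tau_i^t\in\{0,\dots,H\}$ iterations. The server then takes a weighted average:

$$
w_{i,0}^t=w^t,\qquad w_{i,k+1}^t=w_{i,k}^t-\eta g_{i,k}^t,\qquad w^{t+1}=\sum_{i=1}^N\rho_i^t\,w^t_{i,\tau_i^t}.\tag{1}
$$

Here $g_{i,k}^t$ is a stochastic gradient of the local loss $F_i$, and the weights are nonnegative and sum to one. Ref. [1] also imposes the weight limit $\rho_i^t\le\theta/N$.

DMS drops each client whose count is below the mean, with probability proportional to the shortfall. The remaining clients receive weights that increase affinely with their counts.

### 2.2 Convergence and Non-convergence of Local Methods

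For unequal counts and non-convex losses, the analysis in [3] uses a learning rate of order at most $1/(LH)$. The convex analysis in [5] likewise scales each client's rate inversely with its count. Ref. [6] uses weak convexity to control client drift at larger rates, for equal counts.

Known failures of federated averaging typically come from differences between the local losses [3], [7]. Ref. [8] shows that a multi-step gradient update need not be a gradient field. Ref. [9] studies weighted averages of one gradient descent trajectory on convex losses, as an output rule. We know of no earlier threshold, necessary and sufficient up to constants, for general counts and weights.

We borrow two techniques. The Moreau envelope as a potential for weakly convex problems is due to Davis and Drusvyatskiy [10]. Building cycles of first-order methods by smooth interpolation follows Goujaud, Dieuleveut and Taylor [11]. Their work on the heavy-ball method [12] also uses roots of unity and obtains stability from locally quadratic losses.

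## 3 Critical Learning Rate of T-SFL

This section defines the spread and then shows that it governs convergence in both directions.

### 3.1 Proposed Heterogeneity Measure

Consider one interval and omit $t$. The *profile* of the interval is the law of the random variable $\tau$ that equals $\tau_i$ with probability $\rho_i$. We write $\mathsf P$ and $\mathsf E$ for this law and reserve $\mathbb E$ for gradient noise. We assume throughout that $\bar\tau=\mathsf E\tau>0$. Put

$$
P_k=\mathsf P(\tau\le k),\qquad W_k=\frac{\mathsf E[\tau\,\mathbf 1\{\tau\ge k\}]}{\bar\tau}.
$$

Thus $P_k$ is the weight of the clients that stop by iteration $k$. The quantity $W_k$ is the share of the weighted work done by clients that reach iteration $k$.

**Definition 1 (Lag, lead and spread).** For an integer $m\ge0$, the lag and the lead about $m$ are

$$
A_m=\sum_{k=0}^{m-1}P_k^2,\qquad B_m=\max_{j\ge1}\frac{j}{\ln(e/W_{m+j})},
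$$

where terms with $W_{m+j}=0$ are zero. The spread is

$$
\Lambda=\min_{m\ge0}\,(A_m+B_m).\tag{2}
$$

A small group of slow clients is discounted by the square of its weight. A small group of fast clients is discounted only by a logarithm. Taking $m=\max_i\tau_i$ shows that $\Lambda\le\max_i\tau_i-\min_i\tau_i$.

### 3.2 Performance Analysis

**Assumption 1.**

1) $F$ is bounded below by $F^*$, its gradient is $L$-Lipschitz, and $F+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$.

2) Given the past, $g_{i,k}^t$ has mean $\nabla F_i(w_{i,k}^t)$ and variance at most $\sigma^2$. The local runs in an interval are conditionally independent, and $\|\nabla F_i-\nabla F\|\le\zeta$ everywhere.

3) The counts and weights are arbitrary sequences, fixed independently of the gradient noise.

Every $L$-smooth loss satisfies the convexity condition with $\ell=L$. We call the system *ideal* if $\sigma=\zeta=0$, and *static* if its profile does not depend on $t$.

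**Definition 2 (Stationarity measure [10]).** Let $\lambda=\beta/\ell$, where $\beta\le1/50$ is an absolute constant fixed in Appendix A, and let

$$
\phi(w)=\min_y\Big\{F(y)+\frac{\|w-y\|^2}{2\lambda}\Big\}.
$$

The minimizer $y$ satisfies $\nabla\phi(w)=\nabla F(y)=(w-y)/\lambda$. Hence $\|\nabla F(w)\|\le(1+\lambda L)\|\nabla\phi(w)\|$.

We measure the gradients in interval $t$ both at the global model and along its gradient descent trajectory:

$$
\mathcal G^t=\min\{\eta\bar\tau^t,1/\ell\}\,\|\nabla\phi(w^t)\|^2+\eta\sum_{i}\rho_i^t\sum_{k<\tau_i^t}\|\nabla\phi(G^kw^t)\|^2 .
$$

**Theorem 1.** There are absolute constants $c\in(0,1)$ and $C_1$ with the following property. Suppose that Assumption 1 holds, $\eta\le1/L$, and $\eta\ell(1+\Lambda^t)\le c$ for all $t$. Then

$$
\sum_{t=0}^{T-1}\mathbb E\,\mathcal G^t\le C_1\big(F(w^0)-F^*\big)+C_1e^{3\eta\ell H}(X+Y+Z),\tag{3}
$$

where the mini-batch, drift and data terms are

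$$
X=\eta^2\ell\sigma^2\sum_{t<T}\sum_i(\rho_i^t)^2\tau_i^t,\qquad Y=\eta^3L^2H\sigma^2\sum_{t<T}\bar\tau^t,\qquad Z=\eta\zeta^2\sum_{t<T}\bar\tau^t .
$$

*Proof.* See Appendix A. ∎

Consider an ideal static system with $\ell=L$. By Theorem 1, the weighted mean of the squared gradients at the local models falls below $\varepsilon^2$ after

$$
O\Big(\frac{L(F(w^0)-F^*)}{\varepsilon^2}\cdot\frac{1+\Lambda}{\bar\tau}\Big)
$$

intervals. A learning rate of order $1/(LH)$ gives $H$ in place of $1+\Lambda$.

The exponential factor in (3) multiplies only the noise and data terms. It is bounded when $\eta\ell H\le1$, which includes the range $\eta LH\le 1$. For larger rates, the bound is informative when $\sigma$ and $\zeta$ are small. We do not claim that these terms are tight. The condition on the spread, however, is tight.

**Theorem 2.** There is an absolute constant $C_2\ge1$ with the following property. Fix any profile, and let $\eta\ell\le1$ and $\eta\ell\Lambda\ge C_2$. Then there is a compactly supported $F:\mathbb R^4\to\mathbb R$ with $\ell$-Lipschitz gradient for which the ideal static system has a periodic orbit on which $\|\nabla F\|$ is a positive constant.

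The orbit attracts all nearby initial models. The models also remain near it when every aggregation is perturbed by a sufficiently small error.

*Proof.* See Appendix B. ∎

For a given profile, define the *critical learning rate* $\eta^*$ as the supremum of those $\eta_0\le1/L$ for which the ideal static system satisfies $\nabla F(w^t)\to0$ whenever $\eta\le\eta_0$. This is required in every dimension, for every loss in Assumption 1 and every initial model.

**Corollary 1.** For every profile,

$$
\frac c2\min\Big\{\frac1L,\frac1{\ell\Lambda}\Big\}\le\eta^*\le C_2\min\Big\{\frac1L,\frac1{\ell\Lambda}\Big\}.
$$

*Proof.* Up to the left-hand value, Theorem 1 makes $\sum_t\|\nabla\phi(w^t)\|^2$ finite. The loss in Theorem 2 satisfies Assumption 1, which gives the right-hand inequality. ∎

For identical clients, Theorem 4 of [1] states an $O(1/T)$ bound whenever $\eta<2/L$, whatever the counts. Its proof treats gradients at the local models as gradients at the averaged model, and uses no special property of the weights. Theorem 2 shows that such a bound needs a restriction on the spread.

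## 4 Window Model Selection Algorithm

We now choose the weights to maximize the critical learning rate. Without a weight limit, the server could keep a single client and obtain $\Lambda=0$, but it would lose the variance reduction in $X$. We therefore call weights *admissible* if $\rho_i\le\theta/N$ for all $i$, where $1\le\theta\le N$. In this section the clients are ordered so that $1\le\tau_1\le\dots\le\tau_N$.

### 4.1 Optimal Aggregation Weights

For $0\le s\le N-N/\theta$, define the *window weights*

$$
\rho_i(s)=\frac\theta N\cdot\operatorname{length}\big([i-1,i]\cap[s,s+N/\theta]\big).\tag{4}
$$

They are supported on consecutive clients, all of which receive the largest allowed weight except possibly the first and the last.

**Theorem 3.** The minimum $\Lambda_{\min}$ of the spread over all admissible weights is attained by window weights. If $N/\theta$ is an integer, then uniform weights on some $N/\theta$ consecutive clients have spread at most $4\Lambda_{\min}$.

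*Proof.* See Appendix C. ∎

By Corollary 1, these weights maximize $\eta^*$ up to an absolute constant. They depend only on the counts and on $\theta$, so no constants of the loss need to be estimated.

### 4.2 Proposed Window Model Selection Algorithm

A small spread permits a large learning rate, while a large $\bar\tau$ gives more iterations per interval. Algorithm 1 therefore keeps the fastest window whose spread is within a tolerance $\Lambda_0$. Unlike DMS, it may discard clients at both ends.

> **Algorithm 1: Window Model Selection**
>
> **Data:** the counts of the current interval, an integer $N/\theta$, and a tolerance $\Lambda_0$.
>
> 1. Sort the clients by their counts.
> 2. For $s=0,1,\dots,N-N/\theta$, compute the spread (2) of the weights $\rho(s)$.
> 3. Select the largest $s$ whose spread is at most $\Lambda_0$. If there is none, select an $s$ of smallest spread.
>
> **Result:** the weights $\rho(s)$.

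### 4.3 Convergence Analysis

**Theorem 4.** Let Assumption 1 hold, and suppose that $\Lambda_0\ge4\Lambda^t_{\min}$ for all $t$. If $\eta\le\min\{1/L,\;c/(\ell(1+\Lambda_0))\}$, then WMS satisfies

$$
\frac{\sum_{t<T}\mathbb E\,\mathcal G^t}{\eta\sum_{t<T}\bar\tau^t}\le\frac{C_1(F(w^0)-F^*)}{\eta\sum_{t<T}\bar\tau^t}+C_1e^{3\eta\ell H}\Big(\frac{\eta\ell\theta\sigma^2}{N}+\eta^2L^2H\sigma^2+\zeta^2\Big).
$$

In the ideal system, $\nabla F(w^t)\to0$.

*Proof.* By Theorem 3, the selected window has spread at most $\Lambda_0$. Its weights satisfy $\sum_i\rho_i^2\tau_i=\theta\bar\tau/N$ and $\bar\tau\ge1$. Apply Theorem 1. ∎

Thus WMS keeps the factor $1/N$ in the mini-batch term. For static counts and $\Lambda_0=4\Lambda_{\min}$, no fixed admissible weights tolerate a learning rate that is larger by more than an absolute constant.

## 5 Case Studies

The results in this section are evaluations of (2), not simulations.

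### 5.1 Systems With Two Speeds

Give weight $1-p$ to the count $\tau_0$ and weight $p$ to the count $\tau_0+\Delta$. The fast clients do a share $W=p(\tau_0+\Delta)/(\tau_0+p\Delta)\ge p$ of the work.

For $m=\tau_0+j$ with $0\le j\le\Delta$, we have $A_m=j(1-p)^2$ and $B_m=(\Delta-j)/\ln(e/W)$. Other values of $m$ are no better, because $A_m$ is nondecreasing and $B_m$ is nonincreasing. Hence

$$
\Lambda=\Delta\min\Big\{(1-p)^2,\ \frac1{\ln(e/W)}\Big\}.\tag{5}
$$

**Table 2. Equal weights, with $\Delta\le\tau_0$ and $N\to\infty$**

| System | Variance of the counts | Spread |
|---|---|---|
| One straggler | $\Delta^2(N-1)/N^2$ | $\Delta/N^2$ |
| One fast client | $\Delta^2(N-1)/N^2$ | $(1+o(1))\,\Delta/\ln N$ |
| Two equal halves | $\Delta^2/4$ | $\Delta/4$ |

First, the top two systems have the same variance, smallest count and largest count, yet very different spreads. Second, a single fast client restricts the learning rate almost as much as an even split does, up to a logarithmic factor.

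### 5.2 Comparison With DMS

In the system with one fast client, DMS never drops that client and gives it weight $p\ge1/N$. If the weight limit holds with $\theta\le N/2$, then $p\le1/2$. By (5), every outcome of the filter then has

$$
\Lambda\ge\Delta\min\{1/4,\;1/\ln(eN)\}.
$$

For $\theta\ge N/(N-1)$, a window that omits the fast client has $\Lambda=0$. The ratio between the two critical learning rates is unbounded as $\Delta$ grows.

The static experiments in [1] use counts between 1 and 4. With equal weights, their two cases have $\Lambda=0.75$ and $\Lambda\approx0.83$. The phenomenon in Theorem 2 requires larger gaps between the counts.

### 5.3 Damped Aggregation

Suppose that all clients complete $H$ iterations and the server keeps a fraction $\gamma\in(0,1)$ of the previous global model. This is the mixing rule of the FedAsync baseline in [1], and in the ideal system it coincides with Lookahead [13].

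The previous model acts as a client with count zero. Thus $W=1$ in (5), and $\Lambda=\gamma^2H$. Without damping, the ideal system is plain gradient descent and converges for all $\eta\le1/L$. With damping, it can cycle once $\eta\ell\gamma^2H\ge C_2$, however small the server step $1-\gamma$ is.

## 6 Conclusion

We have determined the critical learning rate of T-SFL on non-convex losses, up to absolute constants, for all iteration counts and aggregation weights. It is governed by a quadratic measure of the slow clients and a logarithmic measure of the fast ones. Under a weight limit, the smallest spread is achieved by keeping a window of clients of similar speed.

Three questions remain. First, our constants $c$ and $C_2$ are far apart, and the sharp constants are unknown. Second, Theorem 2 treats static profiles and small perturbations of them. It does not decide whether large random changes of the profile, such as those caused by the DMS filter, eventually break a cycle. Third, the exact dependence on gradient noise is open when $\eta\ell H$ is large.

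## Appendix A: Proof of Theorem 1

We take $c=\beta\epsilon/8$, where $\beta\le1/50$ and $\epsilon\le1/8$ are fixed in Lemma 2. Until then, $C$ denotes absolute constants that do not depend on $\beta$ or $\epsilon$.

Put $h=\eta\ell$ and $n=\lfloor\lambda/(4\eta)\rfloor$. The hypothesis $h(1+\Lambda)\le c$ gives

$$
n\ge1,\qquad\lambda/8\le n\eta\le\lambda/4,\qquad\Lambda\le\epsilon n.
$$

The map $G$ is the gradient of the convex function $\frac12\|\cdot\|^2-\eta F$. Subtracting this function from $\frac{1+h}2\|\cdot\|^2$ leaves a convex function, so $G$ is $(1+h)$-Lipschitz. Since $\eta\le1/L$, we also have $F(Gy)\le F(y)-\frac\eta2\|\nabla F(y)\|^2$.

Let $\Psi(y,x)=F(y)+\|x-y\|^2/(2\lambda)$, let $y(x)$ be its minimizer in $y$, and put $u(x)=\nabla\phi(x)$. We use three standard facts:

$$
\phi(x')\le\phi(x)+\langle u(x),x'-x\rangle+\frac{\|x'-x\|^2}{2\lambda},\tag{6}
$$

$$
\Psi(y,x)\ge\phi(x)+\frac{\|y-y(x)\|^2}{4\lambda},\tag{7}
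$$

$$
\lambda\|u(x)-u(x')\|\le\|x-x'\|,\qquad\|y(x)-y(x')\|\le2\|x-x'\|.\tag{8}
$$

The right side of (6) equals $\Psi(y(x),x')$, and (7) follows from strong convexity. For (8), expand the squared norm of $x-x'=(y-y')+\lambda(u-u')$ and use $\langle u-u',y-y'\rangle\ge-\ell\|y-y'\|^2$.

### A.1 One trajectory

Let $x_k=G^kx_0$, $y_k=y(x_k)$, $u_k=u(x_k)$ and $D_k=\phi(x_0)-\phi(x_k)$.

**Lemma 1.** For all $k,j\ge0$:

(a) $D_{k+1}-D_k\ge\eta\|u_k\|^2/4$.

(b) $\|x_{k+j}-y_k\|\le\lambda\|u_k\|e^{j/(2n)}$.

(c) $\eta\min\{j,n\}\|u_k\|^2\le256\,(D_{k+j}-D_k)$.

(d) If $j\le2n$, then $\|y_{k+j}-y_k\|^2\le C\lambda(D_{k+j}-D_k)$.

*Proof.* It suffices to take $k=0$.

(a) Since $(1+h)^2\le1+3h$,

$$
\phi(x_1)\le\Psi(Gy_0,Gx_0)\le\phi(x_0)-\tfrac\eta2(1-3\beta)\|u_0\|^2 .
$$

(b) Put $d_j=\|x_j-y_0\|$, so that $d_0=\lambda\|u_0\|$. Then

$$
d_{j+1}\le\|Gx_j-Gy_0\|+\eta\|u_0\|\le(1+h)d_j+(\eta/\lambda)d_0.
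$$

The claim follows by induction, because $h+\eta/\lambda\le1/(2n)$.

(c) By (a), we may assume $j\le n$. If $\|u_i\|\ge\|u_0\|/8$ for all $i<j$, sum (a). Otherwise, take $i<j$ with $\|u_i\|<\|u_0\|/8$. By (b), $\|y_i-y_0\|\le d_i+\lambda\|u_i\|\le2\lambda\|u_0\|$. Weak convexity at $y_i$ gives

$$
D_j\ge D_i=F(y_0)-F(y_i)+\tfrac\lambda2\big(\|u_0\|^2-\|u_i\|^2\big)\ge\Big(\frac12-\frac1{128}-\frac14-2\beta\Big)\lambda\|u_0\|^2 .
$$

This is at least $\lambda\|u_0\|^2/5$, which suffices.

(d) By (7) and (b),

$$
\frac{\|y_j-y_0\|^2}{4\lambda}\le\Psi(y_0,x_j)-\phi(x_j)=D_j+\frac{d_j^2-d_0^2}{2\lambda}\le D_j+\frac\lambda2(e^{j/n}-1)\|u_0\|^2 .
$$

For $j\le2n$, the last term is at most $16\eta j\|u_0\|^2$. Now apply (c). ∎

### A.2 One aggregation

**Lemma 2.** Let $\beta$ and $\epsilon$ be sufficiently small. Put $\bar x=\mathsf Ex_\tau$ and $\mu=\min\{1,\bar\tau/n\}$. There is a number $Q\ge\mathsf ED_\tau$ such that

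$$
\phi(\bar x)\le\phi(x_0)-\tfrac34Q,\qquad\lambda\mu\big(\|u_0\|^2+\|u(\bar x)\|^2\big)\le CQ .
$$

*Proof.* Choose $m$ with $A_m+B_m\le\epsilon n$. Put

$$
a=\max\{m-n,0\},\qquad\nu=\max\{\tau,a\},\qquad Q=\mathsf ED_\nu.
$$

Since $D_k$ is nondecreasing, $Q\ge\mathsf ED_\tau$ and $Q\ge D_a$.

*Step 1: consequences of a small spread.* For integers $r\ge1$, the bound $B_m\le n/8$ gives $W_{m+rn}\le e^{1-8r}$. For every $k$ we have $\mathsf P(\tau\ge k)\le W_k$ and $k\,\mathsf P(\tau\ge k)\le\bar\tau W_k$. Hence $\mathsf P(\tau\ge m+rn)\le\mu e^{1-8r}$. As $m-a\le n$,

$$
\mathsf E\big[e^{(\nu-a)/n}\,\mathbf 1\{\tau\ge m+n\}\big]\le\sum_{r\ge1}e^{r+2}\mu e^{1-8r}\le\mu.\tag{9}
$$

On the event $\tau<m+n$ we have $\nu-a\le2n$. In particular, $\mathsf Ee^{(\nu-a)/n}\le9$.

Next we bound $\mathsf E\min\{\nu-a,n\}$ from below.

- If $a=0$, then $W_{2n}\le W_{m+n}\le1/2$. The expectation is at least $\frac12\mathsf E[\tau\mathbf 1\{\tau<2n\}]\ge\bar\tau/4\ge\mu n/4$.
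- If $a>0$, put $k=a+\lfloor n/2\rfloor$. Then $\frac n2P_k^2\le A_m\le n/8$, so $P_k\le1/2$. The expectation is at least $n/4$.

Apply Lemma 1(c) starting from $a$ and from $0$, noting that $\tau\ge\nu-a$. This gives

$$
\lambda\mu\big(\|u_a\|^2+\|u_0\|^2\big)\le CQ,\quad\text{and the same with }\mu\text{ replaced by }1\text{ if }a>0.\tag{10}
$$

*Step 2: typical and fast clients.* Let $x'=\mathsf Ex_\nu$. Jensen's inequality for $F+\frac\ell2\|\cdot-y_a\|^2$ and for the squared norm gives

$$
\phi(x')\le\Psi(\mathsf Ey_\nu,\mathsf Ex_\nu)\le\mathsf E\phi(x_\nu)+\tfrac\ell2\,\mathsf E\|y_\nu-y_a\|^2 .
$$

On $\{\tau<m+n\}$ we use Lemma 1(d). On the complement, (8) and Lemma 1(b) give

$$
\|y_\nu-y_a\|\le2\|x_\nu-x_a\|\le4\lambda\|u_a\|e^{(\nu-a)/(2n)}.
$$

By (9) and (10), $\mathsf E\|y_\nu-y_a\|^2\le C\lambda Q$. Therefore

$$
\phi(x')\le\phi(x_0)-(1-C\beta)Q.\tag{11}
$$

Also $\|x'-x_a\|\le2\lambda\|u_a\|\,\mathsf Ee^{(\nu-a)/(2n)}\le6\lambda\|u_a\|$. By (8), $\|u(x')\|\le7\|u_a\|$. If $a=0$, then $\bar x=x'$, and the lemma follows for small $\beta$.

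*Step 3: stragglers.* Suppose $a>0$. Let $R=\lceil a/n\rceil$ and $a_r=\max\{a-rn,0\}$ for $0\le r\le R$. By Lemma 1(b), any two iterates with indices in $[a_r,a_{r-1}]$ are within $4\lambda\|u_{a_r}\|$ of each other. Hence

$$
\|x_\tau-x_\nu\|\le4\lambda\sum_{r=1}^R\mathbf 1\{\tau<a_{r-1}\}\|u_{a_r}\|.
$$

Taking expectations and then applying the Cauchy–Schwarz inequality,

$$
\|\bar x-x'\|^2\le16\lambda^2\Big(\sum_{r=1}^RP_{a_{r-1}}^2\Big)\Big(\sum_{r=1}^R\|u_{a_r}\|^2\Big).
$$

The sets $\{a_{r-1},\dots,a_{r-1}+n-1\}$ are disjoint subsets of $\{0,\dots,m-1\}$, and $P_k$ is nondecreasing. So the first sum is at most $A_m/n\le\epsilon$.

For $r<R$, Lemma 1(c) gives $\lambda\|u_{a_r}\|^2\le C(D_{a_{r-1}}-D_{a_r})$, and these bounds sum to at most $CD_a$. The term $r=R$ is covered by (10). Thus $\|\bar x-x'\|^2\le C\epsilon\lambda Q$.

Since $\lambda\|u(x')\|^2\le CQ$, inequalities (6) and (11) give

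$$
\phi(\bar x)\le\phi(x_0)-(1-C\beta-C\sqrt\epsilon)Q,
$$

and (8) gives $\lambda\|u(\bar x)\|^2\le CQ$. Fix $\beta$ and $\epsilon$ so that $C\beta+C\sqrt\epsilon\le1/4$. ∎

### A.3 Noise and summation

Condition on the history up to $w^t=x_0$, and omit $t$. Let $z_{i,k}=w_{i,k}-x_k$ and $r_k=(\mathbb E\|z_{i,k}\|^2)^{1/2}$. The Lipschitz bound on $G$ and Assumption 1 give

$$
r_{k+1}^2\le\big((1+h)r_k+\eta\zeta\big)^2+\eta^2\sigma^2.
$$

By induction, $r_k\le(1+h)^k\eta(\zeta k+\sigma\sqrt k)$. The mean $\mathbb Ez_{i,k}$ has norm at most $r_k$, and also at most $\eta\sum_{j<k}(Lr_j+\zeta)$. With $\chi=e^{hH}$, it follows that for $k\le H$,

$$
\|\mathbb Ez_{i,k}\|\le\min\{1,\eta Lk\}\,\chi\eta(\zeta k+\sigma\sqrt k)+\eta k\zeta\le\eta kb,\qquad b:=\chi\big(2\zeta+\eta L\sigma\sqrt H\big).
$$

Let $z=w^{t+1}-\bar x=\sum_i\rho_iz_{i,\tau_i}$. Using independence of the clients and $\sum_i\rho_i^2\tau_i^2\le\bar\tau^2$, we obtain

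$$
\|\mathbb Ez\|\le\eta\bar\tau b,\qquad\mathbb E\|z\|^2\le2(\eta\bar\tau b)^2+2\chi^2\eta^2\sigma^2\sum_i\rho_i^2\tau_i .
$$

Apply (6) at $\bar x$, followed by Lemma 2 and Young's inequality:

$$
\mathbb E\phi(w^{t+1})\le\phi(w^t)-\frac Q2+C\frac{(\eta\bar\tau b)^2}{\lambda\mu}+\frac{\chi^2\eta^2\sigma^2}{\lambda}\sum_i\rho_i^2\tau_i .
$$

Now that $\beta$ is fixed, $\eta\bar\tau/(\lambda\mu)=\eta\max\{\bar\tau,n\}/\lambda\le C\chi$. Moreover $\lambda\mu\ge\beta\min\{\eta\bar\tau,1/\ell\}$, so Lemma 1(a) and Lemma 2 give $\mathcal G^t\le CQ$. Taking total expectations, summing over $t$, and using $F^*\le\phi\le F$ proves (3). ∎

## Appendix B: Proof of Theorem 2

We construct a path $x_0,x_1,\dots$ and an isometry $\mathcal R$ of finite order such that $\mathsf Ex_\tau=\mathcal Rx_0$. We then find one loss for which the path and all its images under $\mathcal R$ are gradient descent trajectories. T-SFL maps $\mathcal R^tx_0$ to $\mathcal R^{t+1}x_0$, and therefore cycles. Auxiliary symbols are defined afresh in this appendix.

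### B.1 From paths to losses

We use Wells's extension theorem [14], in the form of [15, Theorem 3.4]. Let $E\subset\mathbb R^d$, and suppose that $f:E\to\mathbb R$ and $g:E\to\mathbb R^d$ satisfy

$$
f(y)\le f(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac\ell4\|x-y\|^2-\tfrac1{4\ell}\|g(x)-g(y)\|^2\tag{12}
$$

for all $x,y\in E$. Then some $F:\mathbb R^d\to\mathbb R$ with $\ell$-Lipschitz gradient has $F=f$ and $\nabla F=g$ on $E$.

Call the data *$\kappa$-compatible* if, for all $x,y\in E$,

$$
\|g(x)-g(y)\|\le\kappa\|x-y\|,\qquad|f(y)-f(x)-\langle g(x),y-x\rangle|\le\kappa\|x-y\|^2 .
$$

Averaging the second inequality over the two orders of $x$ and $y$ shows that $(\ell/5)$-compatible data satisfy (12).

**Lemma 3.** Let $E$ be finite and the data $(\ell/10)$-compatible. Then there is a compactly supported $F$ with $\ell$-Lipschitz gradient such that, near each $x\in E$,

$$
F(w)=f(x)+\langle g(x),w-x\rangle+\tfrac\ell{20}\|w-x\|^2 .
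$$

*Proof.* Extend the data to small balls around the points of $E$ by these quadratics, and to the exterior of a large ball by zero. Pairs in the same small ball are $(\ell/10)$-compatible. Pairs in different small balls are $(\ell/5)$-compatible by continuity, if the radii are small enough. Pairs involving the exterior are $(\ell/5)$-compatible if the outer radius is large enough. Apply Wells's theorem. ∎

Given a path with nonzero steps $v_k=x_{k+1}-x_k$, we assign to $x_k$, for $0\le k\le H$, the data

$$
g_k=-\frac{v_k}\eta,\qquad f_k=-\frac1\eta\sum_{i=0}^{k-1}\|v_i\|^2.\tag{13}
$$

Any loss with these gradients satisfies $Gx_k=x_{k+1}$.

**Lemma 4.** Suppose that $\|v_{k+1}-v_k\|\le\varepsilon\|v_k\|$ for all $k$. Let $l_{jk}$ be the length of the path between $x_j$ and $x_k$. Then

$$
\|g_j-g_k\|\le\varepsilon l_{jk}/\eta,\qquad|f_j-f_k-\langle g_k,x_j-x_k\rangle|\le\varepsilon l_{jk}^2/\eta .
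$$

*Proof.* Telescoping gives $\|v_i-v_k\|\le\varepsilon l_{jk}$ for every $i$ between $j$ and $k$. This proves the first bound. The second expression equals $\eta^{-1}|\sum_i\langle v_i-v_k,v_i\rangle|$, where the sum runs over the steps between the two points. ∎

Put $h=\eta\ell\le1$. Once a cycle has been obtained from Lemma 3, its stability is automatic. Near each data point, $G$ is affine with linear part $(1-h/10)I$. Near each point of the cycle, the T-SFL map is therefore affine with contraction factor $\alpha=\mathsf E(1-h/10)^\tau<1$. For small $r$, it maps the ball of radius $r$ about one cycle point into the corresponding ball about the next, even after an error of size $(1-\alpha)r$.

Let $n=\lceil J/h\rceil\le2J/h$, and note that $1/(n\eta)\le\ell/J$. Here $J\ge40$ and an integer $K\ge2$ are absolute constants chosen below.

Let $m$ be the smallest integer with $P_m\ge1/2$. By Markov's inequality, $m\le2\bar\tau$. Take $C_2=2J(100+4K^2)$. Since $A_m+B_m\ge\Lambda\ge C_2/h$, either $A_m\ge100n$ or $B_m\ge4K^2n$.

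### B.2 Large lag

Suppose that $A:=A_m\ge100n$. We work in a plane in $\mathbb R^4$ with orthonormal basis $e_1,e_2$.

For $k<m$ we have $P_k<1/2$. We can therefore choose $k_0$ so that $A'=\sum_{k<k_0}P_k^2$ and $A''=A-A'$ are both at least $A/3$. For $k\in\mathbb Z$, put

$$
\hat v_k=\begin{cases}P_ke_1,&0\le k<k_0,\\P_ke_2,&k_0\le k<m,\\0,&\text{otherwise},\end{cases}\qquad\hat x_k=\sum_{j<k}\hat v_j .
$$

The points $\hat x_k$ lie on a polygonal line $\Gamma$ from $(0,0)$ through $(b',0)$ to $(b',b'')$, where $b'\ge2A'$ and $b''\ge2A''$. Their average is

$$
\hat z=\mathsf E\hat x_\tau=\sum_k(1-P_k)\hat v_k=(b'-A',\,b''-A'').
$$

The reflected line $\hat z-\Gamma$ runs from $\hat z$ through $(-A',b''-A'')$ to $(-A',-A'')$. The two horizontal legs differ in height by at least $A''$. Each vertical leg is at horizontal distance at least $A'$ from the whole of the other line. So the two lines are at least $A/3$ apart.

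We now smooth the path. Let $\pi_j\propto e^{-|j|/n}$ be a probability distribution on $\mathbb Z$, and put $x_k=\sum_j\pi_j\hat x_{k-j}$. Then $v_k=\sum_j\pi_j\hat v_{k-j}$ has two positive coordinates, each of which changes by a factor of at most $e^{1/n}$ per step. Hence Lemma 4 applies with $\varepsilon=2/n$, and $l_{jk}\le\sqrt2\,\|x_j-x_k\|$. Furthermore,

$$
\|v_k\|\le\frac12,\qquad\sum_k\|v_k\|^2\le A,\qquad\|x_k-\hat x_k\|\le\frac12\sum_j|j|\pi_j=\frac1{2\sinh(1/n)}\le\frac n2 .
$$

Let $\mathcal Rx=x_0+\mathsf Ex_\tau-x$. This involution sends $x_0$ to $\mathsf Ex_\tau$. Assign the data (13) to $x_k$, and assign $(f_k,-g_k)$ to $\mathcal Rx_k$.

By Lemma 4, pairs on the same path are $4/(n\eta)$-compatible. A pair on different paths is at distance $\varrho\ge A/3-2n\ge A/4\ge25n$. Its gradient difference is at most $1/\eta\le\varrho/(n\eta)$, and its first-order remainder is at most

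$$
(A+\varrho)/\eta\le5\varrho/\eta\le\varrho^2/(n\eta).
$$

The data are thus $(4\ell/J)$-compatible, and Lemma 3 gives a cycle of period two.

### B.3 Large lead

Put $b=K^2n$ and suppose that $B_m\ge4b$. Write $S_k=\mathsf P(\tau>k)$. We first find a stretch of iterations on which $S_k$ is nearly constant.

**Lemma 5.** There are $S\in(0,1/2]$ and an integer $k_c\ge b$ such that the sequence $s_k=(1+e^{-(k-k_c)/n})^{-1}$ satisfies

$$
\sum_{k\ge0}|S_k-S|\,(s_{k+1}-s_k)\le\frac{CS}K,
$$

where $C$ is absolute and does not depend on $K$ or $J$.

*Proof.* Let $j$ attain the maximum defining $B_m$. Then $j\ge B_m\ge4b$ and $W_{m+j}\ge e^{1-j/(4b)}$. Put $\mu=\min\{1,\bar\tau/b\}$.

We claim that $S_i>\mu e^{-(i-m)/b}$ for some $i\ge m+j-1$. Otherwise, using $m\le2\bar\tau$,

$$
\bar\tau W_{m+j}=(m+j)S_{m+j-1}+\sum_{i\ge m+j}S_i\le\mu e^{-(j-1)/b}(m+j+b)\le\bar\tau\,e^{1-j/b}\Big(3+\frac jb\Big).
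$$

Since $3+x<e^{x/2}$ for $x\ge4$, this gives $W_{m+j}<e^{1-j/(2b)}$, a contradiction.

Let $k_1=m+b$. Choose $k^*\ge k_1$ to maximize $S_ke^{2(k-k_1)/b}$, and put $S=S_{k^*}$ and $D=k^*-k_1$. The index $i$ found above satisfies $i-m\ge3b$, so the maximum exceeds $e\mu$. On the other hand, $S\le S_{k_1}\le\min\{1/2,\mu\}$. Hence

$$
D>b/2,\qquad\mu\le Se^{2D/b}.
$$

Set $k_c=k^*-Kn\ge k_1$. The derivative of the logistic function at $y$ is at most $e^{-|y|}$. We split the sum into three ranges.

*Range $k\ge k^*$.* Here $|S_k-S|\le S$, so the contribution is at most $S(1-s_{k^*})\le Se^{-K}$.

*Range $k_1\le k<k^*$.* By maximality, $0\le S_k-S\le S(e^{2(k^*-k)/b}-1)$. The contribution is at most

$$
S\int_{\mathbb R}\big(e^{2(K+1+|y|)/K^2}-1\big)e^{-|y|}\,dy=2S\Big(\frac{e^{2(K+1)/K^2}}{1-2/K^2}-1\Big)\le\frac{CS}K .
$$

*Range $k<k_1$.* Here $|S_k-S|\le S_k$. The increments $s_{k+1}-s_k$ sum to at most $e^{K-D/n}$, and each is at most $e^{K-D/n}/n$. Since $S_k\le1$ and $\sum_kS_k=\bar\tau$, the contribution is at most

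$$
\min\{1,\bar\tau/n\}\,e^{K-D/n}\le K^2\mu\,e^{K-K^2D/b}\le K^2e^{K+1-K^2/2}S\le\frac{CS}K.\qquad∎
$$

Note that $s_0\le e^{-K^2}$. For any $C^1$ function $\varphi$ on $[0,1]$, Lemma 5 therefore gives

$$
\mathsf E\varphi(s_\tau)-\varphi(s_0)=\sum_{k\ge0}S_k\big(\varphi(s_{k+1})-\varphi(s_k)\big)=S\Big(\varphi(1)-\varphi(0)+O\big(\|\varphi'\|_\infty/K\big)\Big).\tag{14}
$$

**The path.** Fix a smooth function $\psi:[0,1]\to[0,\pi/2]$ that vanishes on $[0,1/5]$ and at $1$, equals $\pi/2$ on $[2/5,3/5]$, and is nonincreasing on $[1/2,1]$. Define

$$
\begin{aligned}
p(s)&=(1+s)\cos\psi(s)\,\mathbf 1\{s\le1/2\},\\
q(s)&=(1+s)\cos\psi(s)\,\mathbf 1\{s>1/2\},\\
r(s)&=(1+s)\sin\psi(s).
\end{aligned}
$$

These functions are smooth, $q$ is nondecreasing, $pq=0$, and $p^2+q^2+r^2=(1+s)^2$. Also $q(s_0)=r(s_0)=0$. By (14),

$$
\mathsf Ep(s_\tau)=p(s_0)-S+O(S/K),\qquad\mathsf Eq(s_\tau)=2S+O(S/K),\qquad\mathsf Er(s_\tau)=O(S/K).
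$$

Let $M\ge2$ be the largest integer with $2\sin(\pi/M)\ge4S$, and put $\omega=e^{2\pi\mathrm i/M}$. By maximality of $M$ and concavity of the sine, $4S\le|\omega-1|\le6S$. Define

$$
\xi=\frac{\omega\,p(s_0)-\mathsf Ep(s_\tau)}{\mathsf Eq(s_\tau)}\in\mathbb C,\qquad\vartheta=-\frac{\mathsf Er(s_\tau)}{\mathsf Eq(s_\tau)}\in\mathbb R .
$$

For large $K$, we have $1\le|\xi|\le4$ and $\vartheta=O(1/K)$. In $\mathbb C^2=\mathbb R^4$, let

$$
\gamma(s)=\big(p(s)+\xi q(s),\ r(s)+\vartheta q(s)\big),\qquad x_k=\gamma(s_k).
$$

By construction, $\mathsf Ex_\tau=\omega x_0$ exactly. We take $\mathcal R$ to be multiplication by $\omega$.

**Geometry of the path.** We have

$$
\|\gamma\|^2=(1+s)^2+(|\xi|^2-1+\vartheta^2)\,q^2+2\vartheta\,qr .
$$

The derivative of this expression is at least $2-O(1/K)$. Fix $K$ so that it is at least $1$ and the bounds on $\xi$ hold. From now on, $C$ denotes absolute constants independent of $J$. Then

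$$
1\le\|\gamma\|\le C,\qquad\frac{d}{ds}\|\gamma\|\ge\frac1C,\qquad\|\gamma'\|+\|\gamma''\|\le C.\tag{15}
$$

The increments $\Delta_k=s_{k+1}-s_k$ satisfy $\Delta_k\le1/(4n)$ and $e^{-1/n}\le\Delta_{k+1}/\Delta_k\le e^{1/n}$. By (15) and Taylor's theorem at $s_{k+1}$,

$$
\Delta_k/C\le\|v_k\|\le C\Delta_k,\qquad\|v_{k+1}-v_k\|\le C\|v_k\|/n.
$$

Thus Lemma 4 applies with $\varepsilon=C/n$, and $\|g_k\|\le C/(n\eta)$.

Since $\Delta_k<1/5$, either $q$ vanishes at both $s_k$ and $s_{k+1}$, or $p$ does. In each case the Hermitian product of $x_k$ and $x_{k+1}$ is real, and so is that of $g_k$ and $x_k$. For the real inner product and any $z\in\mathbb C$ with $|z|=1$, this gives

$$
\langle g_k,(z-1)x_k\rangle=-\tfrac12|z-1|^2\langle g_k,x_k\rangle.\tag{16}
$$

**Compatibility.** For $z^M=1$ and $0\le k\le H$, assign the data $(f_k,zg_k)$ to the point $zx_k$. By symmetry it suffices to check ordered pairs $(x_k,zx_j)$. Let $\varrho=\|zx_j-x_k\|$. By (15),

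$$
l_{jk}\le C|s_j-s_k|\le C\big|\|x_j\|-\|x_k\|\big|\le C\varrho,\qquad|z-1|\le\|zx_j-x_j\|\le\varrho+l_{jk}\le C\varrho .
$$

In particular, the data points are distinct. Lemma 4 gives

$$
\|zg_j-g_k\|\le|z-1|\,\|g_j\|+\|g_j-g_k\|\le C\varrho/(n\eta).
$$

The first-order remainder $f_j-f_k-\langle g_k,zx_j-x_k\rangle$ equals

$$
\big[f_j-f_k-\langle g_k,x_j-x_k\rangle\big]+\langle g_j-g_k,(z-1)x_j\rangle-\langle g_j,(z-1)x_j\rangle .
$$

By Lemma 4 and (16), each of the three terms is at most $C\varrho^2/(n\eta)$ in absolute value. The data are therefore $(C\ell/J)$-compatible. Fix $J\ge40$ so large that $C/J\le1/10$. Lemma 3 then gives a cycle of period $M$.

In both B.2 and B.3, the gradient norm at every point of the cycle is $\|v_0\|/\eta>0$. ∎

## Appendix C: Proof of Theorem 3

The spread is continuous in the weights, so it has a minimizer $\rho$ on the compact admissible set. Let $m$ attain (2) for $\rho$. Put $p=P_m$ and $i_0=\#\{i:\tau_i\le m\}$.

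The weight limit gives $p\le i_0\theta/N$ and $1-p\le(N-i_0)\theta/N$. Hence $s=i_0-pN/\theta$ lies in $[0,N-N/\theta]$. We mark quantities for the window $\rho(s)$ by primes. Then $P'_m=p$, and the weight limit gives

$$
P_k'=\Big(p-\frac\theta N\#\{i:k<\tau_i\le m\}\Big)_+\le P_k\qquad(k<m),\tag{17}
$$

$$
\mathsf P(\tau'\ge k)=\Big(1-p-\frac\theta N\#\{i:m<\tau_i<k\}\Big)_+\le\mathsf P(\tau\ge k)\qquad(k>m).\tag{18}
$$

By (17), $A_m'\le A_m$.

For $k>m$, write $W_k=U/(U+V)$, where $U=\mathsf E[\tau\mathbf 1\{\tau\ge k\}]$ and $V=\mathsf E[\tau\mathbf 1\{\tau<k\}]$. By (18), $U'\le U$. If $W_k'>0$, then every client with $m<\tau_i<k$ has the largest allowed weight in $\rho(s)$. In addition,

$$
\mathsf E[\tau'\mathbf 1\{\tau'\le m\}]=mp-\sum_{j<m}P_j'\ge\mathsf E[\tau\mathbf 1\{\tau\le m\}].
$$

So $V'\ge V$ in this case. It follows that $W_k'\le W_k$ for every $k>m$, and hence $B_m'\le B_m$. The window $\rho(s)$ is therefore optimal.

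Now let $N/\theta$ be an integer, and round $s$ to a nearest integer. This transfers the smaller of the two fractional end weights to the other end of the window. No weight more than doubles, so $A_m$ grows by a factor of at most $4$.

- If $s$ is rounded down, weight moves from the fastest client of the window to the slowest, and no $W_k$ increases.
- If $s$ is rounded up, $\bar\tau$ does not decrease, so each $W_k$ at most doubles. Since $\max\{1,x-\ln2\}\ge x/2$, the lead $B_m$ at most doubles.

In both cases the rounded window has spread at most $4\Lambda_{\min}$. ∎
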